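# On the Worst-Case Cost of an Unknown Delay in the Cognitive Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of its capacity region a two-user cognitive multiple access channel can lose to a fixed but unknown delay, in the model of Yemini, Somekh-Baruch and Leshem. For every finite delay set $\mathcal D$ we identify the largest constant $\rho(\mathcal D)$ such that every finite-alphabet channel retains $\rho(\mathcal D)$ times its synchronous region. The constant is the same under message cognition and codeword cognition, and explicit channels with growing alphabets approach it. It equals $(1+o(1))/\sqrt D$ for $D$ consecutive delays and $(2+o(1))/D$ for the worst sets of size $D$. For consecutive delays and input alphabets of size at most $q$, the worst-case fraction of the sum capacity that survives is $\Theta(1/\sqrt D+1/\log q)$. Also for consecutive delays, the known single-letter inner bound is within a factor $D$ of capacity, and this factor is sharp, whereas the known outer bound is within a factor $2-1/D$. Finally, when the two kinds of cognition have the same synchronous region, a delay can separate them by a factor approaching $2$, and by no more.

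## I. Introduction

A cognitive transmitter that knows what another user is about to send can match its own signal to that user's signal, symbol by symbol. For the multiple access channel (MAC), the resulting capacity region was found by Slepian and Wolf [2] when the message is known, and by Willems and van der Meulen [3] when the codeword is known. Both results presume that the two signals arrive aligned.

Without cognition, alignment matters little. A bounded delay leaves the capacity region unchanged [4], and total asynchronism costs only time sharing [5]. Timing errors between cooperating transmitters have been studied for Gaussian networks, for example in [6], [7].

Yemini, Somekh-Baruch and Leshem [1] introduced the cognitive MAC in which the uninformed user's signal suffers one of $D$ possible delays. They treated message cognition (the ACMAC) and codeword cognition (the ACC-MAC). For both models they gave multi-letter capacity formulas and single-letter inner and outer bounds. They did not determine how large the loss due to the delay can be, or how far their bounds can be from capacity.

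A first estimate comes from the segment time sharing that the same authors used for single-user channels [8]. The encoders try each delay for a $1/D$ fraction of the time, and so retain $1/D$ of the synchronous region. We show that for consecutive delays every channel retains about $1/\sqrt D$ of it, and that no coding scheme can guarantee more. More generally, we characterize the best guarantee for every finite delay set. We then show that the inner bound of [1] can be improved by a factor approaching $D$ and by no more, while the outer bound can be improved only by a constant factor.

The square root has a counterpart in wake-up scheduling. Two radios whose clock offset is at most $D$ need $\Theta(\sqrt D)$ active slots to meet once [9], [10]. We borrow the difference covers that underlie those results. Here, however, every slot is used, many covers must be packed together, and the converse must hold for arbitrary codes. Our extremal channels erase most input pairs, a device that was used in [11] to exhibit large cooperation gains.

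Section II sets up the models and defines schedules. Section III presents the worst-case loss, and Section IV treats the single-letter bounds. Section V compares the two kinds of cognition, and Section VI concludes. The proofs are collected in the Appendix.

## II. Notations, Definitions, and Assumptions

We write $[n]=\{1,\dots,n\}$ and $B-A=\{b-a:a\in A,\ b\in B\}$. Boldface letters denote vectors, $\log$ has base $2$, and $\perp$ is an erasure symbol. Rates are nonnegative.

The delay set $\mathcal D$ is a finite nonempty set of integers, with $D=|\mathcal D|$ and $\Delta=\max_{d\in\mathcal D}|d|$. We call it *consecutive* if $\mathcal D=\{-d_{min},\dots,d_{max}\}$ with $d_{min},d_{max}\ge0$. A subscript $d$ on an information measure indicates the delay in force.

### A. The Channel Models

A channel is a transition law $W(y|x_1,x_2)$ on finite alphabets. Under delay $d$,
$$P_d(\mathbf y|\mathbf x_1,\mathbf x_2)=\prod_{i=1}^n W(y_i|x_{1,i-d},x_{2,i}),$$
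where the symbols $x_{1,j}$ with $j\notin[n]$ are arbitrary. In converse proofs we set them to a constant.

The messages $M_1,M_2$ are independent and uniform, and $\mathbf X_1$ is a function of $M_1$. In the ACMAC, $\mathbf X_2$ is a function of $(M_1,M_2)$. In the ACC-MAC it is a function of $(\mathbf X_1,M_2)$. No terminal is told $d$, and the average error probability must vanish for every $d\in\mathcal D$.

The two capacity regions are denoted by $\mathcal C_{\mathcal D}(W)$ and $\check{\mathcal C}_{\mathcal D}(W)$, respectively. Clearly $\check{\mathcal C}_{\mathcal D}\subseteq\mathcal C_{\mathcal D}$. We write $C_{\mathcal D}(W)$ for the largest sum rate in $\mathcal C_{\mathcal D}(W)$, and use the subscript $0$ when $\mathcal D=\{0\}$.

By [2], $\mathcal C_0$ is the union over $P(x_1,x_2)$ of the sets
$$R_2\le I(X_2;Y|X_1),\qquad R_1+R_2\le I(X_1,X_2;Y).\tag{1}$$
By [3], $\check{\mathcal C}_0$ is obtained by adding the constraint $R_1\le H(X_1)$. A known delay can be undone with $O(1)$ extra channel uses, so $\mathcal C_{\mathcal D}\subseteq\mathcal C_0$ and $\check{\mathcal C}_{\mathcal D}\subseteq\check{\mathcal C}_0$. By Fano's inequality, every reliable sequence of codes satisfies
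$$n(R_1+R_2)\le\min_{d\in\mathcal D}H_d(\mathbf Y)+o(n).\tag{2}$$

### B. The Known Single-Letter Bounds

Let $\mathcal D$ be consecutive, and let $Q$ be a time-sharing variable.

For the inner bound, let $\overline V=(V_d)_{d\in\mathcal D}$ be i.i.d. on $\mathcal X_1$ given $Q$, and let $X_2$ depend arbitrarily on $(\overline V,Q)$. Under delay $d$ the first input is $X_1=V_d$. The region $\mathcal R_{in}$ of [1, Theorem 2 and Corollary 2] is the closure of the union of the sets
$$R_2\le\min_d I_d(X_2;Y|\overline V,Q),\qquad R_1+R_2\le\min_d\big[I_d(X_1;Y|Q)+I_d(X_2;Y|\overline V,Q)\big].\tag{3}$$

For the outer bound, let $\tilde V\in\mathcal X_1^{2D-1}$, $\overline X_2\in\mathcal X_2^D$ and $Q$ have any joint law. Under delay $d$, put $\overline X_{1,i}=\tilde V_{i+d_{max}-d}$ for $i\in[D]$, and let $\overline Y$ be the output of $D$ channel uses with inputs $\overline X_1,\overline X_2$. The region $\mathcal R_{out}$ of [1, Theorem 3] is the closure of the union of the sets
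$$DR_2\le\min_d I_d(\overline X_2;\overline Y|\tilde V,Q),\qquad D(R_1+R_2)\le\min_d I_d(\overline X_1,\overline X_2;\overline Y|Q).\tag{4}$$

The ACC-MAC bounds $\check{\mathcal R}_{in}$ and $\check{\mathcal R}_{out}$ of [1, Section V] add the constraints $R_1\le H(X_1|Q)$ and $DR_1\le\min_dH_d(\overline X_1|Q)$, respectively.

### C. Schedules

A *schedule* of length $n$ is a pair of maps $f,g$ from $[n]$ to a set of labels. They label the time slots of transmitters 1 and 2. For a label $s$, put
$$A_s=f^{-1}(s),\qquad B_s=g^{-1}(s),\qquad u_s=|A_s|+|B_s|,$$
so that $\sum_su_s=2n$. The label $s$ is *met* under delay $d$ if $d\in B_s-A_s$. Equivalently, $f(i-d)=g(i)=s$ for some $i$. Let $N_d$ be the number of labels met under $d$, and define
$$\rho(\mathcal D)=\sup_{n,f,g}\ \min_{d\in\mathcal D}\frac{N_d}{n}.\tag{5}$$

## III. The Worst-Case Loss of the Capacity Region

### A. An Exact Expression

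For $q\ge2$, the *agreement channel* $W^{ag}_q$ has inputs in $[q]$. It outputs $X_2$ if $X_1=X_2$, and $\perp$ otherwise. Taking $X_1=X_2$ uniform shows that $(\log q,0)\in\check{\mathcal C}_0(W^{ag}_q)$.

**Theorem 1.** *Let $\mathcal D$ be any finite delay set. Every channel $W$ satisfies*
$$\rho(\mathcal D)\,\mathcal C_0(W)\subseteq\mathcal C_{\mathcal D}(W),\qquad\rho(\mathcal D)\,\check{\mathcal C}_0(W)\subseteq\check{\mathcal C}_{\mathcal D}(W).\tag{6}$$
*The agreement channel satisfies*
$$\rho(\mathcal D)\log q\le C_{\mathcal D}(W^{ag}_q)\le\rho(\mathcal D)\log q+2\log(D+1).\tag{7}$$
*Consequently, neither inclusion in (6) holds for all channels with a larger constant.*

Appendix B contains the proof. The scheme behind (6) only repeats input symbols, according to a pattern that does not depend on the channel. The converse shows that every code for the agreement channel induces a random schedule, whose labels carry all but $O(\log D)$ bits per channel use.

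### B. Bounds on the Schedule Density

Let $\beta(\mathcal D)$ be the least value of $|A|+|B|$ over sets of integers with $\mathcal D\subseteq B-A$. This is a difference version of the basis size studied by Erdős and Newman [12].

**Theorem 2.**

1. *For every $\mathcal D$, $\ \frac2D\left(1-\frac{1+\ln D}{D}\right)\le\rho(\mathcal D)\le\frac1{\sqrt D}$.*
2. *If $\mathcal D$ is consecutive, then $\rho(\mathcal D)\ge1/(\sqrt D+3/2)$.*
3. *If distinct subsets of $\mathcal D$ of equal size have distinct sums, then $\rho(\mathcal D)\le2/(D+1)$.*
4. *For every $\mathcal D$, $\ 1/\beta(\mathcal D)\le\rho(\mathcal D)\le2(1+\ln D)/\beta(\mathcal D)$.*

The proof is given in Appendix C. As $D\to\infty$, consecutive delays are therefore asymptotically the most favorable, with $\rho\sim1/\sqrt D$. The set $\{1,2,4,\dots,2^{D-1}\}$ is asymptotically the least favorable, with $\rho\sim2/D$.

**Remark 1.** We have $\rho(\{0,1\})=2/3$. Part 3 gives the upper bound. For the lower bound, use for each integer $t$ the two labels with $(A,B)=(\{3t+1,3t+2\},\{3t+2\})$ and $(A,B)=(\{3t+3\},\{3t+3,3t+4\})$. Both are met under both delays. Thus an uncertainty of one symbol can cost a fraction of the capacity arbitrarily close to one third, and never more.

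### C. Bounded Input Alphabets

The bounds in (7) meet only for large $q$. The next result shows, up to absolute constants, how the worst case depends on the alphabet size.

**Theorem 3.** *Let $\mathcal D$ be consecutive and $q\ge2$. Let $r(D,q)$ be the infimum of $C_{\mathcal D}(W)/C_0(W)$ over channels with $|\mathcal X_1|,|\mathcal X_2|\le q$ and $C_0(W)>0$. Then*
$$\max\left\{\frac1{\sqrt D+3/2},\ \frac1{32(1+\ln q)}\right\}\le r(D,q)\le\frac5{4\sqrt D}+\frac4{\log q}.$$

See Appendix D for the proof. In particular, the surviving fraction can be of order $1/\sqrt D$ exactly when $\log q=\Omega(\sqrt D)$.

## IV. The Accuracy of the Single-Letter Bounds

In this section $\mathcal D$ is consecutive and $q\ge2$.

### A. The Inner Bound

The *list channel* $W^{list}_{q,\ell}$ has $\mathcal X_1=[q]^\ell$ and $\mathcal X_2=[q]$. It outputs $X_2$ if $X_2$ is an entry of $X_1$, and $\perp$ otherwise. The case $\ell=1$ is the agreement channel.

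**Theorem 4.** *Every channel satisfies $\frac1D\mathcal C_{\mathcal D}\subseteq\mathcal R_{in}$ and $\frac1D\check{\mathcal C}_{\mathcal D}\subseteq\check{\mathcal R}_{in}$. Every pair in $\mathcal R_{in}(W^{list}_{q,\ell})$ satisfies*
$$R_1+R_2\le\frac{\log q}{D}+1+\log\left(2+\tfrac12D\ell^2\log q\right),\tag{8}$$
*whereas $(\log q,0)\in\check{\mathcal C}_{\mathcal D}(W^{list}_{q,D})$. Hence, letting $q\to\infty$, the constant $1/D$ is the best possible in both inclusions.*

The proof is in Appendix E. It shows that the right side of (8) also bounds $\frac1n\min_dI_d(\mathbf X_1,\mathbf X_2;\mathbf Y)$, up to $O(1/n)$, whenever the symbols of $\mathbf X_1$ are independent. The loss is therefore caused by the independence of the uninformed user's symbols, a restriction called sub-cooperative in the Gaussian setting of [1]. Longer windows or joint decoding cannot remove it.

### B. The Outer Bound

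The *key channel* $W^{key}_q$ has $\mathcal X_1=[q]^D$ and $\mathcal X_2=[q]^D\times[D]$. On inputs $x_1$ and $(x',r)$, it outputs the $r$-th entry of $x_1$ if $x'=x_1$, and $\perp$ otherwise.

**Theorem 5.** *Every channel satisfies $\frac D{2D-1}\mathcal R_{out}\subseteq\mathcal C_{\mathcal D}$ and $\frac D{2D-1}\check{\mathcal R}_{out}\subseteq\check{\mathcal C}_{\mathcal D}$. For the key channel, $(\log q,0)\in\check{\mathcal R}_{out}\subseteq\mathcal R_{out}$, whereas*
$$C_{\mathcal D}(W^{key}_q)\le\frac{4D^2}{5D^2-1}\log q+3\log(D+1).\tag{9}$$

We prove this in Appendix F. The worst-case ratio of the outer bound to capacity thus lies between $\frac54-\frac1{4D^2}$ and $2-\frac1D$. In particular, for each $D\ge2$ there are channels on which the outer bound is not tight.

## V. An Example: A Delay Separates the ACC-MAC from the ACMAC

In the example of [1, Section VI], codeword cognition is already weaker than message cognition without any delay. We now show that the delay alone can create such a gap.

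For $q\ge2$, let $W^{zero}_q$ have $\mathcal X_1=\{0\}\cup[q]$ and $\mathcal X_2=\mathcal Y=[q]$, with
$$Y=\begin{cases}X_2,&X_1\in\{0,X_2\},\\1,&\text{otherwise.}\end{cases}$$

**Theorem 6.** *Let $\mathcal D$ be any finite delay set. If $\check{\mathcal C}_0(W)=\mathcal C_0(W)$, then $\frac12\mathcal C_{\mathcal D}(W)\subseteq\check{\mathcal C}_{\mathcal D}(W)$. For $W^{zero}_q$, the regions $\check{\mathcal C}_0$, $\mathcal C_0$ and $\mathcal C_{\mathcal D}$ all equal $\{R_1+R_2\le\log q\}$, but every pair in $\check{\mathcal C}_{\mathcal D}$ satisfies*
$$R_1\le\frac{1+\rho(\mathcal D)}2\log q+1+\log(D+1).\tag{10}$$

Appendix G contains the proof. Since $\rho(\mathcal D)\le1/\sqrt D$, the two models differ on this channel whenever $D\ge2$ and $q$ is large. Moreover, $1/2$ is the largest constant that is valid for all delay sets.

## VI. Conclusion

The worst-case cost of an unknown delay in the cognitive MAC is exactly the schedule density $\rho(\mathcal D)$. It lies asymptotically between $2/D$ and $1/\sqrt D$, depending on the additive structure of the delay set. For consecutive delays, the inner bound of [1] can lose a factor approaching $D$, while the outer bound loses less than a factor $2$. We have not determined the exact worst-case factor for the outer bound, or a closed form for $\rho$ at general finite $D$.

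## Appendix

### A. Auxiliary Lemmas

**Lemma 1.** *Fix $k$ and a law of $(\mathbf X_1,\mathbf X_2)$ on $\mathcal X_1^k\times\mathcal X_2^k$. Let $\mathbf Y^{(d)}$ consist of the outputs at the times $i$ with $i,i-d\in[k]$. If*
$$kR_2\le\min_dI_d(\mathbf X_2;\mathbf Y^{(d)}|\mathbf X_1),\qquad k(R_1+R_2)\le\min_dI_d(\mathbf X_1,\mathbf X_2;\mathbf Y^{(d)}),$$
*then $(R_1,R_2)\in\mathcal C_{\mathcal D}$. If also $kR_1\le H(\mathbf X_1)$, then $(R_1,R_2)\in\check{\mathcal C}_{\mathcal D}$.*

*Proof.* This is the superposition scheme of [1, Theorems 1 and 4], written for arbitrary $\mathcal D$. Since the regions are closed, we may decrease each positive rate slightly.

**Codebook Generation:** Draw $2^{\nu kR_1}$ codewords, each made of $\nu$ independent blocks with the law of $\mathbf X_1$. For each of them, draw $2^{\nu kR_2}$ codewords block by block from the conditional law of $\mathbf X_2$.

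**Decoding:** For each $d'\in\mathcal D$, extract $\mathbf Y^{(d')}$ from every block. Accept a message pair if, for some $d'$, its two codewords and the extracted sequence are jointly typical for the law under $d'$. Declare the unique accepted pair.

**Analysis of the Probability of Error:** Under the true delay the extracted blocks are i.i.d., so the transmitted pair is accepted with probability tending to one. Fix $d'$, and let $\delta>0$ be the usual typicality slack. The following bounds hold whatever the law of the output.

- A pair with the wrong $m_1$ is independent of the output. It passes the test for $d'$ with probability at most $2^{-\nu(I_{d'}(\mathbf X_1,\mathbf X_2;\mathbf Y^{(d')})-\delta)}$.
- A pair with only $m_2$ wrong is independent of the output given the first codeword. It passes with probability at most $2^{-\nu(I_{d'}(\mathbf X_2;\mathbf Y^{(d')}|\mathbf X_1)-\delta)}$.

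A union bound over message pairs, delays and the finitely many values of the boundary symbols proves the first claim.

In the ACC-MAC, encoder 2 uses the least $m_1$ whose codeword is the observed one. When $kR_1<H(\mathbf X_1)$, a typical codeword is repeated in the codebook with vanishing probability. ∎

**Lemma 2.** *Every random schedule of length $n$ satisfies $\min_d\mathbb E N_d\le\rho(\mathcal D)n$.*

*Proof.* Concatenate $\nu$ independent copies with disjoint label sets, so that their counts $N_d$ add. By the law of large numbers, the ratio $\min_dN_d/(\nu n)$ of the concatenation tends almost surely to $\min_d\mathbb EN_d/n$. By (5), this ratio never exceeds $\rho(\mathcal D)$. ∎

**Lemma 3.** *Let $\mathbf U_1,\mathbf U_2$ be jointly distributed sequences of length $n$. There is a function $F$ of $(\mathbf U_1,\mathbf U_2)$, with at most $(D+1)^{2n}$ values, that determines a schedule $(f,g)$ with the following properties.*

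1. *All slots with the same label carry the same symbol.*
2. *For $d\in\mathcal D$ and $i,i-d\in[n]$, we have $U_{1,i-d}=U_{2,i}$ if and only if $f(i-d)=g(i)$.*

*Suppose further that $\mathbf U_2\in[q]^n$. For $i,i-d\in[n]$, let $Z^{(d)}_i=U_{2,i}$ if $U_{1,i-d}=U_{2,i}$, and $Z^{(d)}_i=\perp$ otherwise. Then*
$$\min_dH(\mathbf Z^{(d)})\le n\rho(\mathcal D)\log q+2n\log(D+1).\tag{11}$$

*Proof.* Form a bipartite graph on the $2n$ slots. Join slot $j$ of transmitter 1 to slot $i$ of transmitter 2 when $i-j\in\mathcal D$ and $U_{1,j}=U_{2,i}$. By a fixed rule, choose a rooted spanning tree in each component.

Let $F$ record, for every slot, either that it is a root or the delay of the edge to its parent. This leaves $D+1$ options per slot. The value of $F$ determines the components, and we use them as labels.

Symbols are constant along edges, which gives property 1 and the "if" part of property 2. The "only if" part holds because agreeing slots at difference $d$ are adjacent.

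Given $F$, the erased positions of $\mathbf Z^{(d)}$ are known. The other positions are determined by the symbols of the $N_d$ labels met under $d$. Hence
$$H(\mathbf Z^{(d)})\le H(F)+\mathbb EN_d\,\log q,$$
and Lemma 2 gives (11). ∎

### B. Proof of Theorem 1

*Achievability.* Fix $P(x_1,x_2)$ and a schedule of length $k$. For each label $s$, draw an independent pair $(S_{1,s},S_{2,s})\sim P$, and set
$$X_{1,j}=S_{1,f(j)},\qquad X_{2,i}=S_{2,g(i)}.$$

Fix $d$. For each label $s$ met under $d$, choose one time $i$ with $f(i-d)=g(i)=s$, and call its output $Y_s$. Different labels give different times. The $N_d$ triples $(S_{1,s},S_{2,s},Y_s)$ are therefore i.i.d. with law $P\cdot W$, and are independent of the pairs drawn for the other labels. Discarding the remaining outputs yields
$$I_d(\mathbf X_1,\mathbf X_2;\mathbf Y^{(d)})\ge N_d\,I(X_1,X_2;Y),\qquad I_d(\mathbf X_2;\mathbf Y^{(d)}|\mathbf X_1)\ge N_d\,I(X_2;Y|X_1).$$
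Also $H(\mathbf X_1)\ge N_dH(X_1)$.

By Lemma 1 and (1), both synchronous regions are achievable after scaling by $\min_dN_d/k$. Taking the supremum over schedules proves (6), and with it the lower bound in (7).

*Converse.* Apply Lemma 3 to the random codewords of a code for $W^{ag}_q$. Under delay $d$, the output consists of $\mathbf Z^{(d)}$ and at most $\Delta$ further symbols. Thus (2) and (11) give the upper bound in (7).

Finally, suppose that either inclusion in (6) holds for all channels with a constant $\lambda$. Then $\lambda\log q\le C_{\mathcal D}(W^{ag}_q)$ for every $q$, and (7) forces $\lambda\le\rho(\mathcal D)$. ∎

### C. Proof of Theorem 2

The constructions below label all of $\mathbb Z$, with the sets $A_s\cup B_s$ of bounded diameter. Restricting them to $[n]$ cuts only $O(1)$ labels. The lower bounds then follow from Lemma 2 as $n\to\infty$.

*Part 1.* A label is met under at most $\min\{D,|A_s||B_s|\}$ delays. Therefore
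$$\sum_dN_d\le\sum_s\sqrt{D|A_s||B_s|}\le\sqrt D\sum_s\frac{u_s}2=n\sqrt D,$$
which gives $\rho\le1/\sqrt D$.

For the lower bound we use the standard random construction of a dominating set. Call slot $j$ of transmitter 1 and slot $i$ of transmitter 2 neighbors if $i-j\in\mathcal D$. Mark each slot independently with probability $\epsilon=(\ln D)/D$. Each unmarked slot that has marked neighbors chooses one of them uniformly and copies its label. All other slots have labels of their own.

By symmetry among its $D$ neighbors, a slot copies a label along a given delay $d$ with probability $(1-\epsilon)(1-(1-\epsilon)^D)/D$. Two slots that copy from the same marked slot use different delays. Since $(1-\epsilon)^D\le1/D$,
$$\mathbb EN_d\ge\frac{2n}D\Big(1-\frac{\ln D}D\Big)\Big(1-\frac1D\Big)-O(1).$$
This implies the stated bound.

*Part 2.* Let $m=\lceil\sqrt D+1/2\rceil$, so that $m^2-m\ge D-1$ and $m<\sqrt D+3/2$. For $s\in\mathbb Z$, let $r_s\in\{0,\dots,m-1\}$ be the residue of $s$ modulo $m$, and put
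$$A_s=\{sm+a+d_{min}:0\le a<m\},\qquad B_s=\{(s+t)m+r_s:0\le t<m\}.$$

The sets $A_s$ partition $\mathbb Z$. So do the sets $B_s$: for $0\le r<m$, the integer $vm+r$ belongs to $B_s$ exactly when $s\equiv r\pmod m$ and $v-m<s\le v$.

The set $B_s-A_s$ consists of all integers from $r_s-m+1-d_{min}$ to $r_s+m^2-m-d_{min}$, and so contains $\mathcal D$. Every label is therefore met under every delay, and $N_d\ge n/m-O(1)$.

*Part 3.* Suppose that label $s$ is met under $k$ delays. For each of them, choose one pair in $A_s\times B_s$ with that difference. These pairs are the edges of a bipartite graph on $u_s$ vertices.

A cycle $a_1,b_1,\dots,a_l,b_l$, with $a_{l+1}=a_1$, would give
$$\sum_t(b_t-a_t)=\sum_t(b_t-a_{t+1}).$$
This equates the sums of two disjoint $l$-element subsets of $\mathcal D$, contrary to the hypothesis. The graph is thus a forest, and
$$k\le\min\{D,u_s-1\}\le\frac{Du_s}{D+1}.$$
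Summing over $s$ gives $\sum_dN_d\le2nD/(D+1)$, so $\rho\le2/(D+1)$.

*Part 4.* Let $\mathcal D\subseteq B-A$ with $|A|+|B|=\beta$. Take as candidate labels the pairs $(A+t,B+t)$ and $(-B+t,-A+t)$ for $t\in\mathbb Z$. All of them have difference set $B-A$, and each slot of either transmitter belongs to exactly $\beta$ of them.

Give the candidates independent uniform priorities, and assign each slot to the candidate of highest priority that contains it. For a given candidate and delay $d$, fix two of its slots at difference $d$. At most $2\beta-1$ candidates contain one of these slots, so the given candidate wins both with probability at least $1/(2\beta-1)$. Hence $\rho\ge2/(2\beta-1)>1/\beta$.

For the upper bound we use greedy covering, as in [13]. Take a schedule with $N=\min_dN_d\ge1$. Every nonempty $\mathcal U\subseteq\mathcal D$ satisfies
$$\sum_s|\mathcal U\cap(B_s-A_s)|\ge N|\mathcal U|.$$
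Since $\sum_su_s=2n$, some label covers elements of $\mathcal U$ at a cost $u_s$ of at most $2n/(N|\mathcal U|)$ per element covered.

Apply this repeatedly, with $\mathcal U$ the set of delays not yet covered. The total cost is at most $(2n/N)\sum_{j=1}^D1/j$. The unions of the chosen sets $A_s$ and $B_s$ then show that $\beta\le(2n/N)(1+\ln D)$. ∎

### D. Proof of Theorem 3

*Achievability.* The first lower bound follows from Theorems 1 and 2. For the second we work in nats.

Let $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We use the standard inequality $\mathrm{KL}(P\|P')\ge h^2(P,P')$. We also use the following converse [14, Lemma 4]: if $P\le MP'$ pointwise, then
$$\mathrm{KL}(P\|P')\le(2+\ln M)\,h^2(P,P').\tag{12}$$

Let $\eta$ be the largest value of $h^2$ between two rows of $W$ whose input pairs differ in only one coordinate. Let $P,P'$ be rows that attain it, and let $\bar P=(P+P')/2$. Hold the common input fixed, and let the other input be i.i.d. and uniform on the two letters. Lemma 1 with $k\to\infty$ gives
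$$C_{\mathcal D}\ge\tfrac12\mathrm{KL}(P\|\bar P)+\tfrac12\mathrm{KL}(P'\|\bar P)\ge\tfrac12h^2(P,\bar P)+\tfrac12h^2(P',\bar P)\ge\eta/4.$$

By the triangle inequality, any two rows of $W$ satisfy $h^2\le4\eta$. Let $P_X$ be a law on input pairs $x$ that attains $C_0$, with output law $P_Y$. Convexity of $h^2$ gives $h^2(W(\cdot|x),P_Y)\le4\eta$. Also $W(\cdot|x)\le P_Y/P_X(x)$ on the support of $P_X$. By (12),
$$C_0=\sum_xP_X(x)\,\mathrm{KL}(W(\cdot|x)\|P_Y)\le4\eta\,(2+H(P_X))\le8\eta\,(1+\ln q).$$
The second lower bound follows.

*Converse.* We return to bits. Since $C_0(W^{ag}_q)\ge\log q$, it suffices to prove that
$$C_{\mathcal D}(W^{ag}_q)\le\frac{5\log q}{4\sqrt D}+4.\tag{13}$$
The idea is to describe a random sample of $\mathbf X_1$ and use it to predict the outputs.

Given a code, include each $j\in[n]$ in a set $T$ with probability $p$, independently of everything else. Write $\mathbf X_{1,T}$ for the sampled symbols. Then
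$$H_d(\mathbf Y)=H_d(\mathbf Y|T)\le pn\log q+\sum_iH_d(Y_i|T,\mathbf X_{1,T}).\tag{14}$$

Consider a time $i$ with $i-\mathcal D\subseteq[n]$, which excludes at most $2\Delta$ times. Let $L$ be the number of sampled slots in $i-\mathcal D$, and let $K_a$ be the number of those that carry the symbol $a$. With $0/0=0$, define
$$\mu_i(\perp)=\frac12,\qquad\mu_i(a)=\frac1{4q}+\frac{K_a}{4L}\quad(a\in[q]).$$
This is a subprobability vector determined by $(T,\mathbf X_{1,T})$. The $i$-th entropy in (14) is therefore at most $\mathbb E_d\log(1/\mu_i(Y_i))$.

Condition on the two codewords. Put $a=x_{2,i}$, $k=|\{d\in\mathcal D:x_{1,i-d}=a\}|$ and $K=K_a$. Then $K\sim\mathrm{Bin}(k,p)$ and $L-K\sim\mathrm{Bin}(D-k,p)$ are independent. The output is $a$ for $k$ delays and $\perp$ for the others. The average of $\mathbb E_d\log(1/\mu_i(Y_i))$ over $d$ is thus at most
$$2+\frac kD(1-p)^k\log q+\frac kD\,\mathbb E\Big[\mathbb 1_{\{K\ge1\}}\log\frac LK\Big].\tag{15}$$

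For the second term, $k(1-p)^k\le1/(ep)$. The third term vanishes if $k=0$. For $k\ge1$,
$$\mathbb E\frac{\mathbb 1_{\{K\ge1\}}}K\le\mathbb E\frac2{K+1}\le\frac2{(k+1)p},\qquad\text{so}\qquad\mathbb E\Big[\mathbb 1_{\{K\ge1\}}\frac LK\Big]\le1+\frac{2(D-k)}{k+1}\le\frac{2D}k.$$
Since $\log x\le x(\log e)/e$, the third term in (15) is at most $2(\log e)/e<1.1$.

Averaging (14) over $d$ and applying (2) gives
$$C_{\mathcal D}(W^{ag}_q)\le\Big(p+\frac1{epD}\Big)\log q+3.1.$$
The choice $p=1/\sqrt{eD}$ proves (13), because $2/\sqrt e<5/4$. ∎

### E. Proof of Theorem 4

*The inclusions.* Fix $P(x_1,x_2)$. Let $Q$ be uniform on $\mathcal D$, let the $V_d$ be i.i.d. with law $P(x_1)$, and draw $X_2$ from $P(\cdot|V_Q)$. For each $d$, the event $Q=d$ contributes $1/D$ times the quantities in (1) to those in (3). The other values of $Q$ contribute nonnegative amounts. Also $H(X_1|Q)=H(X_1)$. Hence $\frac1D\mathcal C_0\subseteq\mathcal R_{in}$ and $\frac1D\check{\mathcal C}_0\subseteq\check{\mathcal R}_{in}$, which imply the stated inclusions.

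*The bound (8).* Since $X_1$ is an entry of $\overline V$,
$$I_d(X_1;Y|Q)+I_d(X_2;Y|\overline V,Q)\le I_d(\overline V,X_2;Y|Q)\le H_d(Y|Q).$$
It suffices to bound $\frac1D\sum_dH_d(Y)$ for each fixed value of $Q$. We use only that the lists $V_d$ are independent.

Let $\pi(a)=\sum_d\Pr(a\in V_d)$, so that $\sum_a\pi(a)\le D\ell$. Call a symbol $a$ *light* if $\pi(a)\le2/(\ell\log q)$. At most $\frac12D\ell^2\log q$ symbols are not light.

Let $J$ be the number of $d$ for which $X_2$ is light and belongs to $V_d$. However $X_2$ is chosen,
$$\mathbb E\binom J2\le\sum_{a\text{ light}}\ \sum_{d<d'}\Pr(a\in V_d)\Pr(a\in V_{d'})\le\frac12\sum_{a\text{ light}}\pi(a)^2\le\frac D{\log q}.$$
Since $J\le1+\binom J2$,
$$\sum_dP_d(Y\text{ is light})=\mathbb EJ\le1+\frac D{\log q}.$$

Describe $Y$ first with all light symbols merged into one, and then specify the light symbol if there is one. This gives
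$$H_d(Y)\le\log\left(2+\tfrac12D\ell^2\log q\right)+P_d(Y\text{ is light})\log q.$$
Averaging over $d$ proves (8).

If $\mathbf X_1$ has independent symbols, the same argument applies with $V_d=X_{1,i-d}$ at all but $2\Delta$ times $i$. Together with $H_d(\mathbf Y)\le\sum_iH_d(Y_i)$, this proves the statement that follows the theorem.

*A code for $W^{list}_{q,D}$.* Let the message $m_1$ be $(s_{\Delta+1},\dots,s_{n-\Delta})\in[q]^{n-2\Delta}$, and put $s_i=1$ for all other $i$. Send
$$x_{1,j}=(s_{j+d})_{d\in\mathcal D},\qquad x_{2,i}=s_i.$$
The codeword $\mathbf x_1$ determines the message, so codeword cognition suffices. For every $d$ and every $\Delta<i\le n-\Delta$, the list $x_{1,i-d}$ contains $s_i$, and hence $Y_i=s_i$. The rate tends to $\log q$. ∎

### F. Proof of Theorem 5

*The inclusions.* Apply Lemma 1 with $k=2D-1$, $\mathbf X_1=\tilde V$ and $X_{2,i+d_{max}}=\overline X_{2,i}$ for $i\in[D]$. Hold the other symbols of $\mathbf X_2$ constant. For every $d$, the vector $\mathbf Y^{(d)}$ contains $\overline Y$.

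Given the inputs, $\overline Y$ is independent of $Q$. Removing the conditioning on $Q$ therefore cannot decrease the mutual informations in (4). Also $H(\mathbf X_1)\ge H_d(\overline X_1|Q)$. This proves both inclusions.

*The key channel.* Let $S$ be uniform on $[q]^D$. Let every entry of $\tilde V$ equal $S$, and let $\overline X_{2,i}=(S,i)$. Then $\overline Y=S$ under every delay, so $(\log q,0)\in\check{\mathcal R}_{out}$.

To prove (9), apply Lemma 3 to $\mathbf X_1$ and the sequence of first components of $\mathbf X_2$. Let $m_d(s)$ be the number of pairs in $A_s\times B_s$ with difference $d$. Given $F$ and the second components of $\mathbf X_2$, the outputs at which label $s$ is met show at most $\min\{D,m_d(s)\}$ prescribed entries of one key. Hence
$$H_d(\mathbf Y)\le3n\log(D+1)+\Delta\log(q+1)+\log q\cdot\mathbb E\sum_s\min\{D,m_d(s)\}.$$

Put $e_s=\sum_{d\in\mathcal D}m_d(s)$, $\kappa=(D^2-1)/(4D)$ and $\gamma=D/(D+\kappa)=4D^2/(5D^2-1)$. The average of $\min\{D,m_d(s)\}$ over $d$ is at most $\min\{D,e_s/D\}$. By (2) and $\sum_su_s=2n$, it remains to show that
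$$\min\{D,e_s/D\}\le\gamma u_s/2.\tag{16}$$

If $u_s<D$, then $e_s/D\le u_s^2/(4D)\le u_s/4$, and (16) holds because $\gamma\ge4/5$.

Now let $u_s\ge D$. Arrange the differences $b-a$ in an $|A_s|\times|B_s|$ array, with $a$ decreasing and $b$ increasing. The first row followed by the last column is a strictly increasing chain of $u_s-1$ entries. Removing it and repeating partitions the array into increasing chains of lengths $u_s-1,u_s-3,\dots$. Each chain has at most $D$ entries in $\mathcal D$.

For a positive integer $x$, the value $\min\{D,x\}$ equals its average over $[x-1,x+1]$, except at $x=D$, where it exceeds that average by $1/4$. Therefore
$$e_s\le\frac12\int_0^{u_s}\min\{D,x\}\,dx+\frac14=D\Big(\frac{u_s}2-\kappa\Big).$$
Finally,
$$\min\{D,u_s/2-\kappa\}\le(1-\gamma)D+\gamma(u_s/2-\kappa)=\gamma u_s/2,$$
which proves (16). ∎

### G. Proof of Theorem 6

*The inclusion.* A pair in $\mathcal C_{\mathcal D}\subseteq\mathcal C_0=\check{\mathcal C}_0$ satisfies $R_1\le\log|\mathcal X_1|$. Precede an ACMAC code of length $n$ by $n$ slots in which transmitter 1 spells out $m_1$, followed by $\Delta$ fixed symbols. Encoder 2 reads $m_1$ from this prefix, and the receiver decodes from the last $n$ outputs. The result is an ACC-MAC code whose rates tend to half the original ones.

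*The example.* All four regions lie in the triangle $R_1+R_2\le\log q$, because $|\mathcal Y|=q$. Under message cognition, the input $X_1\equiv0$ achieves the whole triangle for every $\mathcal D$. Under synchronous codeword cognition, $X_1\equiv0$ achieves $(0,\log q)$, and $X_1=X_2$ uniform achieves $(\log q,0)$. Time sharing gives the rest of the triangle.

Now take a reliable sequence of ACC-MAC codes for $\mathcal D$, and let $\alpha n$ be the expected number of zeros in $\mathbf X_1$. Since $\mathbf X_2$ is a function of $(\mathbf X_1,M_2)$, the variables $M_1-\mathbf X_1-\mathbf Y$ form a Markov chain. Fano's inequality gives
$$nR_1\le H(\mathbf X_1)+o(n)\le n+(1-\alpha)n\log q+o(n).\tag{17}$$

Apply Lemma 3 to $(\mathbf X_1,\mathbf X_2)$. Apart from at most $\Delta$ symbols, the output under delay $d$ is determined by three objects: the positions of the zeros of $\mathbf X_1$, the symbols of $\mathbf X_2$ aligned with those zeros, and $\mathbf Z^{(d)}$. By (2) and (11),
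$$nR_1\le n+\alpha n\log q+n\rho(\mathcal D)\log q+2n\log(D+1)+o(n).\tag{18}$$
Adding (17) and (18) eliminates $\alpha$ and yields (10). ∎
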